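\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SLg}{\mathrm{SL}_3(\mathbb{R})}
\newcommand{\sla}{\mathfrak{sl}_3(\mathbb{R})}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\MD}{\mathcal{M}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\WD}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MAS}{\mathrm{MaxStr}}
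\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Tcut}{t_{\mathrm{cut}}}
\newcommand{\Tmax}{t_{\mathrm{Max}}}

\title[Optimal Synthesis on $\mathrm{SL}_3(\mathbb R)$]{Optimal Synthesis on $\mathrm{SL}_3(\mathbb R)$: the Sub-Riemannian and Isotropic Riemannian Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimizing geodesics of the left-invariant sub-Riemannian structure on $\SLg$ given by the Frobenius norm on symmetric matrices, which defines Mielke's dissipation distance without plastic spin. We do the same for every left-invariant, right-$\SO$-invariant Riemannian metric. Put $\Delta(X)=\det(XX^\T-X^\T X)$. A geodesic $\gamma$ from the identity whose initial covector satisfies $\Delta\neq0$ minimizes exactly until the first positive zero of $\Delta(\gamma(t))$, and its optimality is decided by a closed-form inequality. All other minimizers are limits of these or lie in one-parameter groups of symmetric matrices. The cut locus contains every matrix whose polar rotation is a half-turn. In the sub-Riemannian case, and whenever spin is weighted more heavily than strain, it has a second seven-dimensional part, on which the polar axis is perpendicular to the direction of intermediate stretch.
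\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

This paper determines the shortest curves of the left-invariant metrics on $\SLg$ given at the identity by
\begin{equation}\label{eq:metric}
\|X\|_\lambda^2=|\sym X|^2+\lambda|\skw X|^2,\qquad |X|^2=\tfrac12\tr(XX^\T),\qquad 0<\lambda\le\infty .
\end{equation}
Up to scale, the finite values of $\lambda$ give all left-invariant Riemannian metrics that are right-invariant under $\SO$. The value $\lambda=\infty$ means that only symmetric velocities are allowed. This is the sub-Riemannian $K+P$ problem \cite{Jur} of the Cartan decomposition of $\sla$.

Mielke \cite{Mie} introduced such distances to measure dissipation in finite elastoplasticity, where $\lambda=\infty$ is the case without plastic spin. The geodesics are known in every dimension \cite{Mie,ALRV,MN}, and so is the distance from a matrix to the rotation group \cite{NEM}. To find the distance between two matrices one must also know which geodesics minimize. On $\mathrm{SL}_2(\R)$ this was settled by Boscain and Rossi \cite{BR} and Berestovskii and Zubareva \cite{BZ} for $\lambda=\infty$, and by Podobryaev and Sachkov \cite{PS} for $\lambda<\infty$. Our starting point is the paper of Lau and Bravo-Doddoli \cite{LB}, which identifies the cut locus of $\mathrm{SL}_2(\R)$ for $\lambda=1$ with the negative-definite symmetric matrices. That description points to transposition as the relevant symmetry and to the polar decomposition as the right coordinates.

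We know of no published optimal synthesis for \eqref{eq:metric} on the eight-dimensional group $\SLg$. We obtain it for all $\lambda$. The main contribution concerns $1<\lambda\le\infty$, where an open set of geodesics keeps minimizing after its covector has ceased to be a principal logarithm.

We follow Sachkov's scheme, as used in \cite{PS,LB,AH}: find the Maxwell times produced by symmetries, compare them with the conjugate times, and apply Hadamard's theorem. For the comparison we use a generating function on the unit quaternions. It is a counterpart of H.-Q. Li's reference function for step-two Carnot groups \cite{Li}, which is concave up to its first pole and whose analysis also rests on properties of $x\cot x$. Most of our work takes place beyond the first pole, where the Hessian is indefinite.

We now fix notation and state the results. Write an initial covector as $A=P+\mu\in\sla$, with $P$ symmetric and $\mu$ skew-symmetric. Let $\alpha\ge0$ be the largest imaginary part of an eigenvalue of $A$, and put
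$$c=1+\frac1\lambda\ge1,\qquad \omega=|\mu|,\qquad \rho=\frac{c\,\omega}2 .$$
The geodesic with covector $A$ and the exponential map are
\begin{equation}\label{eq:geo}
\gamma_A(t)=e^{tA}e^{-ct\mu},\qquad \Exp(A)=\gamma_A(1).
\end{equation}
For a real $3\times3$ matrix $X$ set
$$\Delta(X)=\det(XX^\T-X^\T X).$$
This polynomial vanishes precisely when $X$ is orthogonally similar to $X^\T$. We call $A$ \textbf{generic} if $\Delta(A)\ne0$. The \textbf{first Maxwell time} of a generic covector, corresponding to transposition, is
$$\Tmax(A)=\inf\{t>0:\Delta(\gamma_A(t))=0\}.$$

Every $g\in\SLg$ can be written as
\begin{equation}\label{eq:polar}
g=O\,\Sigma R(q)\,O^\T,\qquad \Sigma=\diag(\sigma_1,\sigma_2,\sigma_3),\quad\sigma_1\ge\sigma_2\ge\sigma_3>0,
\end{equation}
where $O\in\SO$ and $R(q)$ is the rotation defined by a unit quaternion $q=(q_0,q_1,q_2,q_3)$. The \textbf{wall} $\WD_i$ is the set of matrices that have such a representation with $q_i=0$. Thus $g\in\WD_0$ when its polar rotation is a half-turn, and $g\in\WD_2$ when the axis of this rotation is perpendicular to a direction of intermediate stretch.

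To compute $\Tmax$, let $\zeta_j$ be the eigenvalues of $A$. Let $\chi$ be the characteristic polynomial of $e^A$, and let $\sigma_1\ge\sigma_2\ge\sigma_3$ be its singular values. Put $\chi_0(z)=\prod_j(z-\sigma_j)$ and $\chi_i(z)=(z-\sigma_i)\prod_{j\ne i}(z+\sigma_j)$ for $i=1,2,3$. For $0<\rho<\pi$ and $\alpha\ne\pi$ define
\begin{equation}\label{eq:F}
m_i=-\sum_{j=1}^3\frac{\zeta_j\,\chi_i(e^{\zeta_j})}{e^{\zeta_j}\chi'(e^{\zeta_j})},\qquad F_i=m_i+2\omega\cot\rho,\qquad i=0,1,2,3.
\end{equation}
At multiple eigenvalues $m_i$ is extended by continuity. All the results below hold for every $\lambda\in(0,\infty]$.

\begin{Theorem}\label{thm:max}
Let $A$ be generic. Then $0<\Tmax(A)\le 2\pi/(c\omega)$, and $\Tmax(A)>1$ if and only if
\begin{equation}\label{eq:test}
\rho<\pi,\quad\text{and either }\ \alpha=\pi\ \text{ or }\ \max_iF_i>0 .
\end{equation}
The point $\gamma_A(\Tmax(A))$ lies in $\WD_0$ if $2\alpha\le c\omega$, and in $\WD_2\setminus\WD_0$ if $2\alpha>c\omega$.
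\end{Theorem}

A time $t>0$ is \textbf{conjugate} along $\gamma_A$ if $d\Exp$ is singular at $tA$. The next theorem is the core of the paper.

\begin{Theorem}\label{thm:con}
If $A$ is generic, then $\gamma_A$ has no conjugate time in $(0,\Tmax(A))$. If in addition $2\alpha\ne c\omega$, then $\Tmax(A)$ is not conjugate either.
\end{Theorem}

Consider the sets
$$\MD=\{A\in\sla: A\text{ is generic and satisfies \eqref{eq:test}}\},\qquad \ND=\{g\in\SLg:\Delta(g)\ne0\}.$$

\begin{Theorem}\label{thm:main}
The set $\MD$ is open, and $\Exp:\MD\to\ND$ is a diffeomorphism. For $A\in\MD$, the arc $\gamma_A|_{[0,1]}$ is the unique minimizer from the identity to $\Exp(A)$, and
$$d(I,\Exp A)^2=|P|^2+\omega^2/\lambda .$$
\end{Theorem}

The \textbf{cut time} $\Tcut(A)$ is the supremum of the $t$ for which $\gamma_A|_{[0,t]}$ minimizes. The \textbf{cut locus} $\Cut$ consists of the points $\gamma_A(\Tcut(A))$ with $\Tcut(A)<\infty$. We call $A$ \textbf{exceptional} if $\lambda=\infty$ and $[P,\mu]=0$. In that case $\gamma_A(t)=e^{tP}$, which minimizes for all time.

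\begin{Cor}\label{cor:time}
If $A$ is generic, then $\Tcut(A)=\Tmax(A)$. For any non-exceptional $A$, generic or not, $\gamma_A|_{[0,1]}$ minimizes if and only if $A\in\overline{\MD}$.
\end{Cor}

The \textbf{Maxwell stratum} $\MAS$ is the set of points $\gamma_A(\Tmax(A))$ with $A$ generic. Let $\mathcal C\subset\MAS$ be the part that comes from covectors with $2\alpha>c\omega$.

\begin{Cor}\label{cor:locus}
We have
$$\WD_0\cup\mathcal C\subset\Cut,\qquad \overline{\Cut}=\overline{\MAS}=\WD_0\cup\overline{\mathcal C}.$$
If $\lambda\le1$, then $\mathcal C$ is empty. If $1<\lambda\le\infty$, then $\mathcal C$ is a nonempty seven-dimensional manifold, open in $\WD_2\setminus\WD_0$, and each of its points is reached by exactly two minimizers.
\end{Cor}

The isotropic metrics on $\mathrm{GL}_3^+(\R)$ studied in \cite{MN,NEM} are, up to scale, Riemannian products of a line with \eqref{eq:metric}, so their minimizers are determined as well. We do not obtain a closed formula for the inverse of $\Exp$. Theorem \ref{thm:main} says that, for $g\in\ND$, exactly one solution of $\Exp(A)=g$ passes the test \eqref{eq:test}, and that this solution gives the distance.

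Section \ref{sec:loc} introduces the generating function and excludes conjugate points for $\alpha\le\pi$. Section \ref{sec:glo} finds the Maxwell times and treats $\alpha>\pi$, which proves Theorems \ref{thm:max} and \ref{thm:con}. Section \ref{sec:top} proves Theorem \ref{thm:main} and the corollaries.

\section{Local Study}\label{sec:loc}

\subsection{Geodesics}\label{subsec:geo}

Identify $A$ with the covector $X\mapsto\frac12\tr(AX)$. The Hamiltonian is $\frac12(|P|^2+\omega^2/\lambda)$, and Hamilton's equations are $\gamma^{-1}\dot\gamma=A-c\mu$ and $\dot A=c[\mu,A]$. Their solution is \eqref{eq:geo}; see \cite{Jur,Mie,MN}.

We use the following standard facts. The distance is continuous, any two points are joined by a minimizer, and every constant-speed minimizer from $I$ is an arc of some $\gamma_A$. For $\lambda=\infty$ the last statement holds because a distribution of step two has no strictly abnormal minimizers \cite[Chapter 12]{ABB}. Minimizers are therefore analytic. Hence a geodesic that minimizes beyond time $t$ is the only minimizer to its point at time $t$.

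A non-exceptional covector is determined by its geodesic. This is clear for $\lambda<\infty$. If $\lambda=\infty$ and $P+\mu$, $P+\mu'$ are different covectors with the same geodesic, then $e^{t\mu}Pe^{-t\mu}$ commutes with $\mu-\mu'$ for all $t$. The traceless symmetric matrices with this property form a line, so $[P,\mu]=0$. An exceptional geodesic minimizes because it projects, with the same length, to a geodesic of the Hadamard manifold $\SLg/\SO$.

\subsection{Quaternion Coordinates}

We write $X\sim Y$ if $X$ and $Y$ are conjugate under $\SO$. We identify a skew-symmetric matrix with its axial vector, viewed as an imaginary quaternion, so that $R(e^{\mu/2})$ is the matrix $e^\mu$. The last assertion of the following lemma is the real form of a known criterion; see \cite{GT}.

\begin{lemma}\label{lem:delta}
If $P=\diag(P_1,P_2,P_3)$, then, with fixed signs,
$$\Delta(P+\mu)=\pm16\mu_1\mu_2\mu_3\prod_{i<j}(P_i-P_j),\qquad \Delta(\Sigma R(q))=\pm16q_0q_1q_2q_3\prod_{i<j}(\sigma_i^2-\sigma_j^2).$$
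Moreover $\Delta(X^\T)=-\Delta(X)$, and $\Delta(X)=0$ if and only if $X\sim X^\T$.
\end{lemma}

\begin{proof}
The two quantities are the determinants of $2[\mu,P]$ and $[R(q),\Sigma^2]$, and both matrices have zero diagonal. For the second one use
$$R_{12}R_{23}R_{31}-R_{21}R_{32}R_{13}=-16q_0q_1q_2q_3 .$$
The function $\Delta$ is invariant under $\sim$ and odd under transposition, so $X\sim X^\T$ implies $\Delta(X)=0$. Conversely, if $\Delta(P+\mu)=0$, there is an orthonormal eigenbasis of $P$ in which some $\mu_i$ vanishes. The half-turn about the $i$th axis conjugates $P+\mu$ to $P-\mu$.
\end{proof}

If $\alpha>0$, let $s\pm\ii\alpha$ and $-2s$ be the eigenvalues of $A$. Then
\begin{equation}\label{eq:schur}
A\sim\begin{pmatrix}s+\alpha J&(3s+\alpha J)\nu\\0&-2s\end{pmatrix},\qquad J^2=-I_2,\quad\nu=(|\nu|,0)^\T ,
\end{equation}
and $\nu\ne0$ if $A$ is generic. Put $\delta=|J_{21}|$. Since $J_{12}J_{21}\le-1$,
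\begin{equation}\label{eq:omega}
4\omega^2/\alpha^2\ge(\delta+\delta^{-1})^2+\delta^2|\nu|^2\ge2+2\sqrt{1+|\nu|^2}.
\end{equation}
In particular $\alpha<\omega$ for generic $A$, and so $\rho\le\pi$ implies $\alpha<2\pi$.

The traces of $\Sigma R(v)$ and of its inverse involve only the diagonal of $R(v)$, which is linear in the $v_i^2$. Hence, for every unit quaternion $v$,
\begin{equation}\label{eq:char}
\det(z-\Sigma R(v))=\sum_{i=0}^3v_i^2\chi_i(z).
\end{equation}
We view the cubics $z^3-\tau_1z^2+\tau_2z-1$ as the points of an affine plane with coordinates $(\tau_1,\tau_2)$.

\subsection{Conjugate Points}

Let $0<\rho<\pi$ and $\alpha\ne\pi$. After a conjugation we have
$$e^A=\Sigma R(u),\qquad g=\Exp(A)=\Sigma R(q),\qquad q=ue^{-c\mu/2}.$$
The points $u$ and $q$ are at distance $\rho$ on $\mathbb S^3$. Let $\Log$ be the local inverse of the matrix exponential with $\Log e^A=A$. Then $L=\frac12\tr(\Log^2)$ is an analytic function of the characteristic polynomial near $\chi$. Differentiating $\chi(e^{\zeta_j})=0$ shows that
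$$m_i=dL(\chi_i-\chi).$$
For $v\in\mathbb S^3$ near $u$, and $k=R(\bar qv)$, define the generating function
$$\Phi(v)=L\Big(\sum v_i^2\chi_i\Big)+\frac4c\operatorname{dist}(v,q)^2=\frac12\tr\Log^2(gk)+\frac1c|\log k|^2 .$$
Here $\log$ is the branch on $\SO$ with $\log e^{c\mu}=c\mu$.

The derivative of $\Phi$ along $ke^{\epsilon X}$ is $2\langle c^{-1}\log k-\skw\Log(gk),X\rangle$. Thus $u$ is a critical point. With $\Theta(z)=\frac z2\coth\frac z2$, the Hessian there is
\begin{equation}\label{eq:hessLie}
\HH(X)=\tr\big(X\,\Theta(\ad A)X\big)-\frac1c\tr\big(X\,\Theta(c\ad\mu)X\big).
\end{equation}
A vector $Y$ lies in the kernel of $d\Exp_A$ exactly when
\begin{equation}\label{eq:ker}
X:=\int_0^1e^{-t\ad A}Y\,dt=c\int_0^1e^{-ct\ad\mu}\skw Y\,dt .
\end{equation}
In that case $X$ is skew-symmetric and lies in the kernel of $\HH$. So $d\Exp_A$ is invertible if $\HH$ is nondegenerate.

Split $X$ into its components parallel and perpendicular to $\mu$. The last term of \eqref{eq:hessLie}, including its sign, equals $\frac2c|X_\parallel|^2+\omega\cot\rho\,|X_\perp|^2$. Therefore
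\begin{equation}\label{eq:mono}
\text{for fixed $A$, the form $\HH$ and the numbers $F_i$ decrease with $c$ while $\rho<\pi$.}
\end{equation}

\begin{lemma}\label{lem:neg}
Let $A$ be generic and $\rho<\pi$. If $\alpha\le\pi$, then $d\Exp_A$ is invertible. If $\alpha>\pi$, then $\HH(X)<0$ for some $X$.
\end{lemma}

\begin{proof}
For real $\xi\ge2\pi$ consider the Hermitian form
$$\mathcal B_\xi(Y,Y')=\tr\big(\bar Y(\xi+\ii\ad A)Y'\big)$$
on $\mathfrak{sl}_3(\mathbb C)$, where the bar is entrywise conjugation. It is negative definite on $\mathfrak{so}_3(\mathbb C)$, because $\omega<2\pi$. For $\xi>2\alpha$ it is nondegenerate, so it has the signature $(5,3)$ that it has for large $\xi$. It is then positive definite on the $\mathcal B_\xi$-orthogonal complement of $\mathfrak{so}_3(\mathbb C)$.

Suppose $\alpha\neq\pi$ and $\xi\in\{2\pi,4\pi,\dots\}$. For a real skew-symmetric $X\ne0$ the vector
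$$Y_\xi=(\xi+\ii\ad A)^{-1}X-(\xi+\ii\ad\mu)^{-1}X$$
lies in that complement, and $\tr(XY_\xi)=\mathcal B_\xi(Y_\xi,Y_\xi)$. It is nonzero, since $P$ has distinct eigenvalues and so commutes with no nonzero skew-symmetric matrix. From \eqref{eq:mono} and
$$\Theta(z)=1+\sum_\xi\Big(2-\frac{\xi}{\xi+\ii z}-\frac{\xi}{\xi-\ii z}\Big)$$
we get
\begin{equation}\label{eq:fourier}
\HH(X)\le\HH(X)\big|_{c=1}=-\sum_{\xi}2\xi\,\mathcal B_\xi(Y_\xi,Y_\xi).
\end{equation}
If $\alpha<\pi$, all the terms of the sum are positive, and $\HH$ is negative definite.

If $\alpha>\pi$, only the term $\xi=2\pi$ can be negative. On $[2\pi,\infty)$ the form $\mathcal B_\xi$ degenerates only at $\xi=2\alpha$, with a one-dimensional kernel. Hence $\mathcal B_{2\pi}$ is nonnegative on a complex hyperplane of the complement. As $X$ has three real parameters, some $X\neq0$ has $Y_{2\pi}$ in this hyperplane, and then $\HH(X)<0$.

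Finally let $\alpha=\pi$, and let $Y,X$ satisfy \eqref{eq:ker}. Then $X$ has no component in the eigenspaces of $\ad A$ for $\pm2\pi\ii$. So \eqref{eq:hessLie} makes sense, and $\HH(X)=\tr(XY)-\tr(X\skw Y)=0$. Apply \eqref{eq:fourier} to $tA$ and let $t\uparrow1$. The first term stays nonnegative and the others stay positive, unless $X=0$. Thus $X=0$, and $Y$ is a symmetric matrix in the sum of those two eigenspaces. If $Y\ne0$, its image and kernel are the invariant plane and the invariant line of $A$. These would be orthogonal, which contradicts $\nu\ne0$.
\end{proof}

\subsubsection{The Hessian in Quaternion Coordinates}

Put $V=-\frac14dL$ and
$$\psi(\vartheta)=\frac{1-\vartheta\cot\vartheta}{\vartheta^2}=\sum_{k\ge1}\frac2{k^2\pi^2-\vartheta^2}.$$
Let $L''$ be the Hessian of $L$ in the affine plane of cubics.

\begin{lemma}\label{lem:hess}
If $0<\rho<\pi$ and $\alpha\ne\pi$, then
\begin{equation}\label{eq:crit}
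q_i=\frac{\sin\rho}{2\omega}F_iu_i,\qquad\sum u_i^2m_i=0,\qquad\sum u_i^2m_i^2=4\omega^2 .
\end{equation}
For $w\perp u$, with $\delta\chi=2\sum u_iw_i\chi_i$,
\begin{equation}\label{eq:hess}
\tfrac12\HH(w)=\sum F_iw_i^2+\tfrac12L''(\delta\chi)+c\,\psi(\rho)V(\delta\chi)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The second identity in \eqref{eq:crit} follows from \eqref{eq:char}. The two terms of $\Phi$ have gradients $(2m_iu_i)_i$ and $4\omega(u\cos\rho-q)/\sin\rho$ at $u$. These are opposite, which gives the other two identities, and also $d\rho=V/\omega$ for the differential of the distance. The Hessians of the two terms are $2\sum m_iw_i^2+L''(\delta\chi)$ and $\frac8c\big(\rho\cot\rho\,|w|^2+(1-\rho\cot\rho)\,d\rho^2\big)$.
\end{proof}

When $\alpha>0$, the coordinates of $\chi$ are $\tau_1=2e^s\cos\alpha+e^{-2s}$ and $\tau_2=2e^{-s}\cos\alpha+e^{2s}$, and $L=3s^2-\alpha^2$. Set
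$$a=\frac{3s}2,\quad p=\frac\alpha2,\quad\varepsilon=-\frac{\sin\alpha}\alpha,\quad D=\cosh2a-\cos\alpha,\quad T=\frac{\sinh2a+2a\varepsilon}D .$$
Let $l_+=\frac12e^{-s}d\tau_1$ and $l_-=\frac12e^sd\tau_2$. Differentiation gives $V=p\,d\alpha-a\,ds$ and
\begin{equation}\label{eq:forms}
l:=\tfrac{1+T}2\,l_++\tfrac{1-T}2\,l_-=2\varepsilon V,\qquad l_1:=\tfrac12(l_+-l_-)=-D\,ds .
\end{equation}

\section{Global Study}\label{sec:glo}

Subsection \ref{subsec:max} proves Theorem \ref{thm:max}. Subsection \ref{subsec:comp} reduces Theorem \ref{thm:con} to a statement about the Hessian at a Maxwell point. The last two subsections compute and estimate this Hessian.

\subsection{Maxwell Times}\label{subsec:max}

\begin{lemma}\label{lem:sym}
If $\Delta(A)=0$, then $\Delta(\Exp A)=0$. If $A$ is generic and $\Delta(\Exp A)=0$, then there is $A^*\sim A^\T$ with $\Exp A^*=\Exp A$, and $\Tcut(A)\le1$.
\end{lemma}

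\begin{proof}
The map $\Exp$ commutes with conjugation by $\SO$, and $\Exp(A^\T)=e^{A^\T}e^{c\mu}\sim\Exp(A)^\T$. Lemma \ref{lem:delta} now gives the first claim and the existence of $A^*$. Since $\Delta(A^*)=-\Delta(A)$, the geodesics $\gamma_A$ and $\gamma_{A^*}$ are different. They have equal length, so $\gamma_A$ does not minimize beyond time $1$.
\end{proof}

Fix a generic $A$, and put $t_*=2\pi/(c\omega)$ and $t_\pi=\pi/\alpha\in(0,\infty]$. We regard $\Sigma,u,q,m_i,F_i$, computed for $tA$, as functions of $t$.

If $0<t\le t_*$ and $t\ne t_\pi$, then $A$ is a polynomial in $e^{tA}$. By Lemma \ref{lem:delta}, $\Delta(e^{tA})\ne0$, so the $\sigma_j$ are distinct and no $u_i$ vanishes. At $t=t_\pi$, \eqref{eq:schur} shows that $e^{tA}$ is the orthogonal sum of the scalar $-e^{ts}$ and a non-diagonal triangular $2\times2$ block with a diagonal entry $-e^{ts}$. Hence
\begin{equation}\label{eq:sigma2}
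\sigma_1>\sigma_2=e^{ts}>\sigma_3\qquad\text{at }t=t_\pi .
\end{equation}
We can therefore choose $u(t)$ and $q(t)$ analytically on $(0,t_*]$, tending to $1$ as $t\to0$.

\begin{lemma}\label{lem:cross}
If $0<t<t_*$ and $q_i(t)=0$, then $\dot q_i(t)u_i(t)<0$.
\end{lemma}

\begin{proof}
Write $e^{tA}=O_1\Sigma O_2^\T$ with $O_k=R(o_k)$, and put $\Omega^k=O_k^\T\dot O_k$ and $\mu^k=O_k^\T\mu O_k$. Then
$$u=\bar o_2o_1,\qquad q=\bar o_2e^{-ct\mu/2}o_1,\qquad\eta:=q\mu^1=\mu^2q=\bar o_2\,\mu\,e^{-ct\mu/2}o_1 .$$
We have $O_1^\T AO_1=\Omega^1+\dot\Sigma\Sigma^{-1}-\Sigma\Omega^2\Sigma^{-1}$ and $O_2^\T AO_2=\Sigma^{-1}(O_1^\T AO_1)\Sigma$. Their skew-symmetric parts give
$$\mu^1_i\pm\mu^2_i=(1\pm H_i)(\Omega^1_i\mp\Omega^2_i),\qquad H_i=\tfrac12\Big(\frac{\sigma_j}{\sigma_k}+\frac{\sigma_k}{\sigma_j}\Big)>1,$$
where $\{i,j,k\}=\{1,2,3\}$. The operator $v\mapsto\frac12(v\mu^1+\mu^2v)$ on $\R^4$ has matrix $\eta q^\T-q\eta^\T$. It follows that the operator $\Omega v=\frac12(v\Omega^1-\Omega^2v)$ has entries $\phi_{ij}(\eta_iq_j-q_i\eta_j)$, where $\phi$ is symmetric and
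$$\phi_{0i}=\frac1{1+H_i}<\frac12,\qquad\phi_{jk}=\frac1{1-H_i}<0 .$$
Since $\dot q=\Omega q-\frac c2\eta$ and $\dot\eta=\Omega\eta+\frac c2\omega^2q$, we obtain, for $i=0,\dots,3$,
$$\binom{\dot q_i}{\dot\eta_i}=-\sum_{j\ne i}\Big(\frac c2-\phi_{ij}\Big)(\eta_iq_j-q_i\eta_j)\binom{q_j}{\eta_j},\qquad \frac c2-\phi_{ij}>0 .$$
This is a homogeneous linear system for $(q_i,\eta_i)$. The function
$$u_i=q_i\cos(t\rho)+\omega^{-1}\eta_i\sin(t\rho)$$
is not identically zero, so $(q_i,\eta_i)$ never vanishes. Where $q_i=0$, the number $u_i$ has the sign of $\eta_i$, and $\dot q_i$ has the opposite sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
By Lemma \ref{lem:delta}, $\Tmax$ is the first zero of $q_0q_1q_2q_3$. For $t\ne t_\pi$, the functions $q_i$ and $F_i$ have the same zeros in $(0,t_*)$ by \eqref{eq:crit}, and $\dot F_i<0$ at each of them by Lemma \ref{lem:cross}.

As $t\to0$ we have $u=1+\frac t2\mu^1+O(t^2)$ and $q=1+\frac t2(1-c)\mu^1+O(t^2)$. The frame $O_1$ approaches an eigenframe of $P$, so the components of $\mu^1$ stay away from zero. Hence $F_0>0$ for small $t$. If $c>1$, then $F_1,F_2,F_3$ are negative for small $t$, and so for all $t<\min(t_\pi,t_*)$. Letting $c\downarrow1$ shows that they are nonpositive for $c=1$. They are then negative, because $F_i$ changes sign at each zero.

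Suppose that $t_\pi\le t_*$. By \eqref{eq:forms}, $\varepsilon m_i=-2l(\chi_i-\chi)$ is analytic across $t_\pi$. At $t_\pi$ we have $T=\tanh a$, so by \eqref{eq:sigma2} its value is a positive multiple of $\chi_i(-\sigma_2)$. This number is negative for $i=0$, positive for $i=2$, and zero for $i=1,3$. The function $\varepsilon$ has a simple zero at $t_\pi$, where it becomes positive. Thus $m_1$ and $m_3$ are analytic at $t_\pi$, while $m_0$ jumps from $+\infty$ to $-\infty$ and $m_2$ jumps from $-\infty$ to $+\infty$. The last identity in \eqref{eq:crit} gives $u_0(t_\pi)=u_2(t_\pi)=0$.

\textbf{Case $2\alpha<c\omega$.} Here $t_*<t_\pi$, and $F_0\to-\infty$ as $t\uparrow t_*$. So $F_0$ has exactly one zero in $(0,t_*)$, and this zero is $\Tmax$.

\textbf{Case $2\alpha=c\omega$.} Here $q_0(t_*)=-u_0(t_*)=0$. So $\Tmax$ is the only zero of $F_0$ in $(0,t_*)$ if there is one, and is $t_*$ otherwise.

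\textbf{Case $2\alpha>c\omega$.} Here $t_\pi<t_*$. Since $F_0\to+\infty$ as $t\uparrow t_\pi$, it is positive on $(0,t_\pi)$. By Lemma \ref{lem:cross}, $q_i$ and $u_i$ do not vanish together. Hence $q_0$ and $q_2$ are nonzero at $t_\pi$. For $i=1,3$ the first identity in \eqref{eq:crit} persists at $t_\pi$, so $u_i(t_\pi)\ne0$ and $F_i$ stays negative. On $(t_\pi,t_*)$ the function $F_0$ is negative, and $F_2$ passes from $+\infty$ to $-\infty$ through a single zero, which is $\Tmax$. In particular,
\begin{equation}\label{eq:signs}
F_2\ge0>F_0,F_1,F_3\qquad\text{on }(t_\pi,\Tmax].
\end{equation}

In each case the assertions follow, since $\rho<\pi$ means $t_*>1$.
\end{proof}

\subsection{Comparison with the Conjugate Times}\label{subsec:comp}

\begin{Prop}\label{prp:key}
Let $c\ge1$, and let $A$ be generic with $\rho<\pi$, $\pi<\alpha\le\frac{3\pi}2$ and $F_2=0>F_0,F_1,F_3$. Then $\alpha\ne\frac{3\pi}2$, and $\HH$ is positive definite on some plane.
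\end{Prop}

We postpone the proof and first deduce Theorem \ref{thm:con}.

\begin{proof}[Proof of Theorem \ref{thm:con}]
We saw that $\Tmax<t_*$ if $2\alpha\ne c\omega$. After rescaling, it is enough to show that $d\Exp_A$ is invertible when $\Tmax(A)\ge1$ and $\rho<\pi$. For $\alpha\le\pi$ this is Lemma \ref{lem:neg}.

Let $\alpha>\pi$, so that \eqref{eq:signs} holds at $t=1$. Keep $A$ fixed and increase $c$ until $F_2=0$, which happens before $\rho$ reaches $\pi$. The other $F_i$ stay negative. Proposition \ref{prp:key} shows that $\alpha\ne\frac{3\pi}2$. The same argument applies to $tA$ for $t_\pi<t<1$, so $\alpha<\frac{3\pi}2$.

The Proposition now shows that $\HH$ is positive definite on a plane for the increased value of $c$. By \eqref{eq:mono} the same holds for the original value. By Lemma \ref{lem:neg}, $\HH$ also takes a negative value. A form in three variables with these properties is nondegenerate.
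\end{proof}

\subsection{The Hessian at a Maxwell Point}

Assume the hypotheses of Proposition \ref{prp:key} for the rest of this section. Replacing $A$ by $-A^\T$ preserves $\HH,F_0,F_2$, exchanges $F_1$ and $F_3$, and changes the sign of $s$. So we may assume $a\ge0$. Then $\varepsilon>0$ and $T\ge\tanh a\ge0$. Put
$$n=a^2+p^2,\quad U=1-T^2,\quad D_+=\cosh2a+\cos\alpha,\quad T_0=\sinh2a-T\cosh2a .$$
From $DT-\sinh2a=2a\varepsilon$ one obtains
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\Gamma:=UD_+-2TT_0=D_+-T\sinh2a+2a\varepsilon T=4\varepsilon^2n/D,\\
2T_0-UTD=-4a\varepsilon U-T\Gamma .
\end{gathered}
\end{equation}

We treat each linear form $f$ as a random variable that takes the value $f_i=f(\chi_i-\chi_2)$ with probability $u_i^2$. Its mean is $\bar f=f(\chi-\chi_2)$. By \eqref{eq:crit},
\begin{equation}\label{eq:mom}
V_i=-\frac{F_i}4>0\quad(i\ne2),\qquad E:=\bar V=-\frac\omega2\cot\rho>0,\qquad\Var V=\frac{\omega^2}4 .
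\end{equation}
Thus $\bar l=2\varepsilon E$ and $\Var l=\varepsilon^2\omega^2$.

\begin{lemma}\label{lem:constr}
We have $T<1$ and $E>E_1$, where $E_1:=\Gamma/(2\varepsilon U)=2\varepsilon n/(DU)$. Moreover,
\begin{equation}\label{eq:order}
\bar l\ge D_++(T+\tanh2a)\,\bar l_1 .
\end{equation}
\end{lemma}

\begin{proof}
In the coordinates $(\tau_1,\tau_2)$, the vectors $\chi_1-\chi_2$ and $\chi_3-\chi_2$ are positive multiples of $(1,-\sigma_3)$ and $(-1,\sigma_1)$. The form $l$ is positive on both, so
$$(1-T)\sigma_3<(1+T)e^{-2s}<(1-T)\sigma_1 .$$
Hence $T<1$, and $z_1=-\frac{1+T}{1-T}e^{-2s}$ lies in $(-\sigma_1,-\sigma_3)$, where $\chi_2>0$.

Put $\kappa_+=-e^{-s}\tau_1(\chi_2)$ and $\kappa_-=-e^s\tau_2(\chi_2)$. Then
\begin{equation}\label{eq:kappa}
\kappa_\pm=2\bar l_\pm-2\cos\alpha-e^{\mp2a},\qquad\bar l_\pm=\bar l-T\bar l_1\pm\bar l_1 .
\end{equation}
Substitution gives $e^{2a}(1-T)^3\chi_2(z_1)=4(U\bar l-\Gamma)$. This proves $E>E_1$.

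Because $\sigma_2$ is the middle singular value, $\sigma_1+\sigma_3-\sigma_2\ge\sigma_1\sigma_3/\sigma_2$. The same inequality holds for the reciprocals. So $\kappa_\pm>0$ and $\kappa_+\kappa_-\ge1$. Therefore $e^{-2a}\kappa_++e^{2a}\kappa_-\ge2$, which is \eqref{eq:order}.
\end{proof}

Set
$$z_0=a+\ii p,\qquad E_0=-p\cot p,\qquad\tilde a=a+E_1T,\qquad\theta=1-E_1/E\in(0,1).$$
We have $\coth z_0=(\sinh2a+2\ii p\varepsilon)/D$ and $|\coth z_0|^2=D_+/D$. Hence
\begin{equation}\label{eq:coth}
\coth z_0=T-\frac{E_1U}{z_0},\qquad\frac{D_+}{2\varepsilon}=\frac{nT^2}{E_1U}-2aT+E_1U .
\end{equation}
Since $\alpha\cot\alpha=(D-D_+)/(2\varepsilon)$, it follows that
\begin{equation}\label{eq:cot}
\frac{p^2}{E_0}-E_0=\alpha\cot\alpha=\frac n{E_1}+2aT-E_1U=\frac{\tilde a^2+p^2-E_1^2}{E_1}.
\end{equation}

Each of the functions $\tau_1^2-2\tau_2$ and $\tau_2^2-2\tau_1$ takes the same value at all four points $\chi_i$. For our random variables this says $l_\pm^2=\kappa_\pm l_\pm+e^{\mp2a}l_\mp$. By \eqref{eq:kappa}, these two relations are equivalent to
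\begin{align}
l^2+Ul_1^2&=2(\bar l-\cos\alpha)\,l+2(U\bar l_1+T_0)\,l_1,\label{eq:C1}\\
ll_1-Tl_1^2&=\bar l_1\,l+(\bar l-2T\bar l_1-D_+)\,l_1 .\label{eq:C2}
\end{align}

\begin{lemma}\label{lem:alpha}
$\alpha\ne\frac{3\pi}2$.
\end{lemma}

\begin{proof}
Put $\varrho=\omega/\alpha>1$. Along $e^Ae^{\epsilon X}$, the derivative of $-2s$ is $\tr(\Pi X)$, where $\Pi=\left(\begin{smallmatrix}0&-\nu\\0&1\end{smallmatrix}\right)$ is the spectral projector of \eqref{eq:schur}. So the gradient of $s$ on $\mathbb S^3$ has length $|\nu|$. Its squared length is also $4\Var(ds)$. By \eqref{eq:omega}, $\Var(ds)\le\varrho^2(\varrho^2-1)$.

Suppose $\alpha=\frac{3\pi}2$, and put $\xi=-\cot\rho$. Since $\rho\ge\frac{3\pi}4\varrho$, we have $\xi-1\ge4(\varrho-1)>0$. Now $\varepsilon=1/\alpha$, $\bar l=\varrho\xi$, $D=D_+=\cosh2a$, $T_0=-2a\varepsilon$ and $T\ge\tanh2a$. In particular $UD^2\le1$. The mean of \eqref{eq:C1} gives
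$$\varrho^2(\varrho^2-1)\ge U\Var l_1\ge\varrho^2(\xi^2-1)-4a\varepsilon\bar l_1 .$$
The inequality $T<1$ reads $2a\varepsilon<e^{-2a}$. So $a<1$, and hence $2a\varepsilon\le\tanh2a$. By \eqref{eq:order}, $4a\varepsilon\bar l_1\le\varrho\xi-1$. We reach the contradiction
\[\tfrac32\varrho(\xi-1)\le\varrho^2(\xi^2-\varrho^2)\le\varrho\xi-1\le\tfrac54\varrho(\xi-1).\qedhere\]
\end{proof}

As coordinates for $\delta\chi$ we use $V$ and $x=ds+\frac ap\,d\alpha$. They satisfy
$$n\,ds=p^2x-aV,\qquad n(ds^2+d\alpha^2)=p^2x^2+V^2 .$$
Put $j=\bar l_1/\bar l$ and
$$y=E_1Uj,\qquad\beta=y-a-\tfrac12E_1T,\qquad f=p^2x+(y-a)V,$$
$$Q=p^2+aE_1T+\tfrac34E_1^2T^2+E_1(E-E_1)-\frac{E_1\omega^2}{4E}.$$

\begin{lemma}\label{lem:plane}
We have $\beta^2+Q>0$. There is a plane of vectors $w\perp u$ on which $(x,V)$ are coordinates and
$$\sum F_iw_i^2=-\frac{V^2}E-\frac{\theta f^2}{E_1(\beta^2+Q)}.$$
\end{lemma}

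\begin{proof}
We first compute the positive number $\mathcal S=\sum_{i\ne2}u_i^2f_i^2/V_i$. The form $h=l_1-jl=-\frac{2\varepsilon}{UE_1}f$ has mean zero. Adding $T$ times \eqref{eq:C1} to $U$ times \eqref{eq:C2} gives
$$l(Tl+Ul_1)=\mathrm{const}\cdot l+U\bar l\theta\,l_1 .$$
Multiply by $Uu_i^2h/l$ and sum over $i\ne2$. Writing $\mathbb E$ for the mean, we get
$$\mathbb E\big[Uh(Tl+Ul_1)\big]=U^2\bar l\theta\sum_{i\ne2}u_i^2\frac{h_i^2}{2\varepsilon V_i}=\frac{2\varepsilon\bar l\theta}{E_1^2}\,\mathcal S .$$
On the other hand,
$$Uh(Tl+Ul_1)=(1-TUj)(l^2+Ul_1^2)+U(T-Uj)(ll_1-Tl_1^2)-l^2 .$$
Its mean is found from \eqref{eq:C1}, \eqref{eq:C2} and $\mathbb E\,l^2=\bar l^2+\varepsilon^2\omega^2$. With \eqref{eq:Gamma} and \eqref{eq:cot}, it equals
$$\bar l\Big(\bar l-\frac{\varepsilon^2\omega^2}{\bar l}-2\cos\alpha-(4a\varepsilon U+T\Gamma)j+U\Gamma j^2\Big)=\frac{2\varepsilon\bar l}{E_1}(\beta^2+Q).$$
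Hence $\mathcal S=E_1(\beta^2+Q)/\theta$.

Given real numbers $V$ and $f$, put
$$w_i=\frac{u_i}2\Big(\frac VE+\frac f{\mathcal S}\,\frac{f_i}{V_i}\Big)\qquad(i\ne2),$$
and determine $w_2$ by $w\perp u$. Then $\delta\chi=2\sum_{i\ne2}u_iw_i(\chi_i-\chi_2)$, and the forms $V$ and $f$ take the prescribed values on it. By \eqref{eq:mom} and $F_2=0$, we have $\sum F_iw_i^2=-V^2/E-f^2/\mathcal S$.
\end{proof}

To express $L''$, let
$$d_k=k^2\pi^2-p^2,\quad N_k=(d_k+a^2)^2+4a^2p^2,\quad S=\sum_{k\ge1}\frac1{N_k},\quad\Lambda(a,p)=\frac1S\sum_{k\ge1}\frac{k^2\pi^2}{N_k},$$
and define
$$B_0=\frac{p^2}{E_1},\quad B_1=2p^2\sum_k\frac{3d_k+a^2}{N_k},\quad B_2=16ap^2S,\quad B_3=2a^2\sum_k\frac{4p^2+a^2-d_k}{d_kN_k}.$$

\begin{lemma}\label{lem:L}
We have $T=4aS\Lambda$, $B_1\ge3p^2/n$, and
$$\tfrac12L''=(B_0+B_1)x^2+B_2xV+\big(E_1^{-1}+B_3-\psi(p)\big)V^2 .$$
\end{lemma}

\begin{proof}
View $l$ as an affine function of $(\tau_1,\tau_2)$ with frozen coefficients. Then $L+\frac2\varepsilon l$ is critical at $\chi$, so its Hessian $L''$ can be computed in the coordinates $(s,\alpha)$:
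\begin{multline*}
\tfrac12L''=3ds^2-d\alpha^2+\varepsilon^{-1}\big[\cos\alpha\,(ds^2-d\alpha^2)\\-2T\sin\alpha\,ds\,d\alpha+2(\cosh2a-T\sinh2a)ds^2\big].
\end{multline*}
Put $K=1+E_1U\ge1$ and $T_1=T-2aK/n$. By \eqref{eq:Gamma} and \eqref{eq:cot},
\begin{align*}
\tfrac12L''&=\Big(\frac n{E_1}+2aT\Big)(ds^2+d\alpha^2)+4TV\,ds+K(3ds^2-d\alpha^2)\\
&=\frac{p^2x^2+V^2}{E_1}+\frac Kn(3p^2x^2-V^2)+\frac{2T_1}n(ap^2x^2+2p^2xV-aV^2).
\end{align*}
By \eqref{eq:coth} and $z_0^2-2az_0+n=0$,
$$\sum_{k\ge1}\frac2{k^2\pi^2+z_0^2}=\frac{z_0\coth z_0-1}{z_0^2}=\frac{T_1}{z_0}+\frac Kn .$$
The imaginary and real parts give $T_1=4anS$ and $K=2n\sum(d_k-a^2)/N_k$. Therefore
$$B_1=\frac{p^2(3K+2aT_1)}n,\qquad B_2=\frac{4p^2T_1}n,\qquad B_3=\psi(p)-\frac{K+2aT_1}n,$$
and $T=T_1+2aK/n=4aS\Lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{prp:key}}

By Lemma \ref{lem:alpha} it remains to show that $\HH$ is positive definite on the plane of Lemma \ref{lem:plane}. Put
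$$B_4=c\,\psi(\rho)-\psi(p),\qquad G=\frac Q{E_1\theta}-B_0 .$$
By \eqref{eq:hess} and Lemmas \ref{lem:plane} and \ref{lem:L}, the restriction of $\frac12\HH$ to that plane is the minimum over $W\in\R$ of
$$B_0(x-W)^2+B_1x^2+B_2xV+(B_3+B_4)V^2+GW^2-TWV+\frac{(\theta V-\beta W)^2}{E_1\theta}.$$
We show that this form in $(x,W,V)$ is positive definite. Its minimum over $x$ is
\begin{equation}\label{eq:final}
C_1W^2-C_2WV+C_3V^2+\frac{(\theta V-\beta W)^2}{E_1\theta},
\end{equation}
where
$$C_1=G+\frac{B_0B_1}{B_0+B_1},\qquad C_2=T-\frac{B_0B_2}{B_0+B_1},\qquad C_3=B_3+B_4-\frac{B_2^2}{4(B_0+B_1)}.$$

\subsubsection{Preliminary Estimates}

Throughout, $\frac\pi2<p\le\frac{3\pi}4$, so $E_0\le p$. For $b\ge0$ let $\vartheta(b)\in[\frac\pi2,\pi)$ solve $-\vartheta\cot\vartheta=b$. Put $Z(b)=\vartheta(b)^2$ and $\Psi(b)=\psi(\vartheta(b))=(1+b)/Z(b)$. Then
$$Z'=\frac{2Z}{Z+b+b^2}=\frac2{1+b\Psi},\qquad\Psi'=\frac1Z-\frac{2(1+b)}{Z(Z+b+b^2)}=\frac1{\Lambda(0,\vartheta)}.$$
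The last equality comes from differentiating the series for $\psi$ and for $b=Z\psi-1$ with respect to $Z$. In particular $Z$ is concave and $Z'\le2$.

The number $\Lambda$ is a weighted mean of the increasing sequence $k^2\pi^2$. Since $d_k^2/N_k$ is nondecreasing in $k$, we have $\Lambda(a,p)\ge\Lambda(0,p)$. The same comparison of weights shows that $\Lambda(0,\cdot)$ is decreasing. The values of $\Psi'$ at $\vartheta=\frac\pi2$ and $\vartheta=\frac{3\pi}4$ are $0.07677\ldots$ and $0.09029\ldots$. Hence
\begin{equation}\label{eq:Lambda}
\Psi'\ge0.0767,\qquad\Lambda(a,p)\ge11 .
\end{equation}
Because $-\rho\cot\rho=cE\ge E$, we have $\rho\ge\vartheta(E)$ and $\omega/2=E/|\cot\rho|\le\vartheta(E)$. With $r=Z'(E_0)=2p^2/(p^2+E_0+E_0^2)$, this gives
\begin{equation}\label{eq:cone}
\frac{\omega^2}4\le p^2+r(E-E_0),\qquad B_4\ge\Psi(E)-\Psi(E_0).
\end{equation}

Put $M=\tilde a^2+p^2+E_0E_1$. By \eqref{eq:cot},
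\begin{equation}\label{eq:theta0}
M=E_1\Big(\frac{p^2}{E_0}+E_1\Big),\qquad\theta_0:=1-\frac{E_0}{E_1}=\frac{\tilde a^2}M\ge0 .
\end{equation}
Also $E_0=\varepsilon p^2/\sin^2p$ and $E_1U=\varepsilon n/(\sinh^2a+\sin^2p)$. These formulas give the first inequality below. The second follows from the first and the identity $p^2E_1/E_0-n=E_1(2aT+E_0-E_1U)$:
\begin{equation}\label{eq:E1}
E_1U\le E_0,\qquad E_1\ge nE_0/p^2\ge n\varepsilon .
\end{equation}

\subsubsection{The Three Coefficients}

\begin{lemma}\label{lem:C1}
$C_1>E$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:I}
r\theta_0\le aT+\tfrac34E_1T^2 .
\end{equation}
This is trivial for $a=0$. Let $a>0$ and $M_0=p^2+E_0^2$. We have $\tilde a^2\le(a+\frac34E_1T)(a+\frac43E_1T)$ and $a/T\le a\coth a\le1+\frac{a^2}3$. So it is enough to show that $r(1+\frac{a^2}3+\frac43E_1)\le M$. By \eqref{eq:theta0} and the formula for $r$,
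$$\frac{1+a^2/3}M\le\max\Big(\frac1{M_0},\frac13\Big),\qquad\frac{E_1}M\le\frac{E_0}{M_0},\qquad r\le\frac{2M_0}{M_0+E_0+E_0^2}.$$
The claim thus reduces to $2+\frac53E_0\le p^2+2E_0^2$ and $5E_0\le p^2+4E_0^2$. Both hold for all real $E_0$, because $p^2>2.4$.

Since $1-E_0/E=\theta_0+\theta E_0/E_1$, \eqref{eq:cone} and \eqref{eq:I} give
$$G=E+\frac1\theta\Big(aT+\frac34E_1T^2-\frac{\omega^2/4-p^2}E\Big)\ge E-\frac{rE_0}{E_1}.$$
By Lemma \ref{lem:L} and \eqref{eq:E1}, $B_1\ge3E_0/E_1$. Therefore
$$\frac1{B_0}+\frac1{B_1}\le\frac{E_1}{E_0}\cdot\frac{3E_0+p^2}{3p^2}<\frac{E_1}{rE_0},$$
where the last step uses $p^2-3E_0+3E_0^2>0$. The two estimates give $C_1>E$.
\end{proof}

\begin{lemma}\label{lem:C2}
$0\le C_2\le T$.
\end{lemma}

\begin{proof}
We have $0\le B_2=4p^2T/\Lambda\le4p^2T/11$ and $B_1/B_0\ge3E_0/p^2$. So it is enough to show that $\frac{4p^2}{11}\le1+\frac{3E_0}{p^2}$. With $p=\frac\pi2+\phi$, this follows from
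\[\frac{4p^3}{33}-\frac p3\le0.57\phi+0.58\phi^2+0.13\phi^3\le\phi+\frac{\phi^3}3\le\tan\phi=\frac{E_0}p .\qedhere\]
\end{proof}

\begin{lemma}\label{lem:C3}
$C_3>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:Lambda}, \eqref{eq:cone} and $E>E_1$, we have $B_4>0.0767E_1\theta_0$. This settles the case $a=0$, where $C_3=B_4$. Let $a>0$ and $\xi=\pi^2/(4p^2)\in[\frac49,1)$. We prove
\begin{equation}\label{eq:two}
4B_1B_3\ge\tfrac3{16}(5-4\xi)B_2^2,\qquad4B_0B_4\ge\tfrac13\xi^2B_2^2 .
\end{equation}
This suffices. Indeed, by the Cauchy--Schwarz inequality,
$$2\sqrt{(B_0+B_1)(B_3+B_4)}\ge\Big(\frac{\sqrt{3(5-4\xi)}}4+\frac\xi{\sqrt3}\Big)B_2 ,$$
and the bracket is concave in $\xi$ and exceeds $1.01$ at $\xi=\frac49$ and at $\xi=1$.

\emph{First inequality.} Let $\langle\cdot\rangle$ be the mean over $k$ with the weights $\varpi_k=1/(SN_k)$. We have $d_1\le\frac34\pi^2$, $d_1/d_k\le3/(4k^2-1)$ and $d_k\ge(k^2-1)\pi^2$. Hence $\sum_kd_1^2/d_k^2\le\frac9{16}(\pi^2-8)<1.06$. Also $N_1\le d_1^2+a^2(4\pi^2+a^2)$ and $N_k\ge d_k(d_k+a^2)$. It follows that
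$$\frac1{\varpi_1}=\sum_k\frac{N_1}{N_k}\le1.06+\frac{4a^2}3\sum_{k\ge2}\frac1{d_k}\le1.06+\frac{a^2}{\pi^2}.$$
So $b=4p^2+a^2$ satisfies $\frac45b\varpi_1\ge\frac{0.8}{1.06}\pi^2\ge d_1$. Moreover,
$$\langle d\rangle\langle d^{-1}\rangle\ge1+\varpi_1\sum_{k\ge2}\varpi_k\frac{(d_k-d_1)^2}{d_1d_k}\ge1+\frac{4\varpi_1}{5d_1}\big(\langle d\rangle-d_1\big).$$
Consequently $\langle d\rangle(b\langle d^{-1}\rangle-1)\ge b-d_1\ge5p^2-\pi^2$, and
$$\frac{4B_1B_3}{B_2^2}=\frac{(3\langle d\rangle+a^2)(b\langle d^{-1}\rangle-1)}{16p^2}\ge\frac3{16}(5-4\xi).$$

\emph{Second inequality.} Let $\varsigma=4\pi^2S$, so that $\xi B_2=\varsigma a=\pi^2T/\Lambda\le\pi^2T/11$. Then $\tilde a\ge a(1+E_1\varsigma)$, and \eqref{eq:theta0} gives
$$\frac{\varsigma^2a^2}{p^2\theta_0}\le\frac{\varsigma^2a^2}{p^2}+\frac{1+E_0E_1/p^2}{(\varsigma^{-1}+E_1)^2}.$$
The first term on the right is at most $4\pi^2/121<0.327$. For the second, $Z'\le2$ gives $d_1\ge\frac34\pi^2-2E_0>0$, and so
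$$\varsigma^{-1}\ge\frac{d_1^2}{4.24\pi^2}\ge1.3-0.71E_0\ge1.3-0.71E_1 .$$
Also $E_0/p^2=\tan\phi/p\le4/(3\pi)<0.43$, since $\tan\phi\le4\phi/\pi$ and $\phi\le p/3$. The second term is therefore at most
$$\frac{1+0.43E_1}{(1.3+0.29E_1)^2}\le\frac1{1.69}<0.592 .$$
Hence $4B_0B_4\ge0.3068\,p^2\theta_0\ge\frac{0.3068}{0.919}\varsigma^2a^2\ge\frac13\xi^2B_2^2$.
\end{proof}

\subsubsection{End of the Proof}

Suppose that \eqref{eq:final} is nonpositive at some $(W,V)\ne0$. We derive a contradiction with \eqref{eq:order}. By Lemma \ref{lem:C3}, $W\ne0$, and we may take $W=1$. By Lemmas \ref{lem:C1} and \ref{lem:C2}, $V>0$, $T>0$, and
$$(\theta V-\beta)^2\le E_1v,\qquad\text{where }v=\theta(TV-E)\ge0 .$$
Hence $\beta T\ge\theta E+v-T\sqrt{E_1v}\ge E-E_1-\frac14E_1T^2$. Equivalently,
\begin{equation}\label{eq:y}
yT\ge E-E_1+aT+\tfrac14E_1T^2 .
\end{equation}
In particular $y\ge a+\frac14E_1T$.

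Next we show that $y\tanh2a\ge aT$. The bounds $\sinh b\ge b+\frac{b^3}6$ and $b\coth b\le1+\frac{b^2}3$ give
$$n\sinh2a\tanh2a\ge4a^2(2.4+a^2)\frac{3+2a^2}{3+4a^2}\ge8a^2 .$$
Using $D\ge\cosh2a$, $DT\ge\sinh2a$ and \eqref{eq:E1}, we get
$$a(T-\tanh2a)\le\frac{2a^2\varepsilon}D\le\frac{n\varepsilon\sinh2a\tanh2a}{4D}\le\frac14E_1T\tanh2a,$$
as required.

Now divide \eqref{eq:order} by $2\varepsilon$. We have $\bar l_1/(2\varepsilon)=Ey/(E_1U)>y/U$. By \eqref{eq:coth} and \eqref{eq:y},
$$E>\Big(\frac{nT^2}{E_1U}-2aT+E_1U\Big)+\Big(E-E_1+aT+\frac{E_1T^2}{4U}\Big)+aT .$$
This simplifies to $\frac n{E_1U}+\frac{E_1}{4U}<E_1$. But $E_1U\le p\le\sqrt n$ by \eqref{eq:E1}, so the left side is at least $E_1(U+\frac1{4U})\ge E_1$. This contradiction proves Proposition \ref{prp:key}.\qed

\section{Topological Study}\label{sec:top}

\subsection{Proof of Theorem \ref{thm:main}}

We use Hadamard's theorem in the following form \cite{KP}: a proper local diffeomorphism from a connected manifold to a connected, simply connected manifold is a diffeomorphism. By Theorem \ref{thm:max}, $\MD$ is the set of generic $A$ with $\Tmax(A)>1$. So $\Exp(\MD)\subset\ND$, and $t\MD\subset\MD$ for $0<t\le1$.

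\begin{lemma}\label{lem:proper}
The set $\MD$ is open. A sequence in $\MD$ whose image converges in $\SLg$ is bounded. The map $\Exp:\MD\to\ND$ is proper.
\end{lemma}

\begin{proof}
Condition \eqref{eq:test} is open where $\alpha\ne\pi$. Let $A\in\MD$ have $\alpha=\pi$. Nearby covectors $A'$ satisfy $2\alpha>c\omega$, so $\Tmax(A')>t_\pi(A')$, and $t_\pi(A')$ is close to $1$. Since $\Delta(\gamma_{A'}(t))\ne0$ for $t$ near $1$, they belong to $\MD$.

Let $A_k\in\MD$ and $\Exp A_k\to g$. The numbers $\omega_k$ are less than $2\pi$, and the matrices $e^{\pm A_k}$ are bounded. So the eigenvalues of $A_k$ are bounded, and so is $|P_k|^2=\omega_k^2+\frac12\tr A_k^2$.

Suppose also that $g\in\ND$, and let $A$ be a limit point of $A_k$. It is generic by Lemma \ref{lem:sym}, it has $\rho\le\pi$, and $\Tmax(A)\ne1$. If $\Tmax(A)<1$, the proof of Theorem \ref{thm:max} gives a time $t<1$, $t\ne t_\pi$, at which all the $F_i$ are negative. Then $tA_k\notin\MD$ for some $k$, which is false. Hence $A\in\MD$.
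\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Split $\MD$ and $\ND$ into $\MD_\pm$ and $\ND_\pm$ by the sign of $\Delta$. By Lemma \ref{lem:delta}, $\SO$ acts freely on these sets by conjugation.

Half-turns about the coordinate axes change the signs of two of the $\mu_i$. So each of the cones $\{\pm\Delta>0\}\subset\sla$ is connected, again by Lemma \ref{lem:delta}. Every generic $A$ with $\rho<\frac\pi2$ lies in $\MD$, because $\max m_i\ge0$ by \eqref{eq:crit}. Scaling paths towards the origin shows that $\MD_+$ and $\MD_-$ are connected.

For $g\in\ND$, the quaternion in \eqref{eq:polar} is unique up to an even number of sign changes. So $\ND_\pm/\SO$ is the product of the open chamber $\sigma_1>\sigma_2>\sigma_3$ with an open orthant of $\mathbb S^3$. It is diffeomorphic to $\R^5$.

Since $\Exp(A^\T)\sim\Exp(A)^\T$, the two components of $\MD$ are sent to different components of $\ND$. By Theorem \ref{thm:con} and Lemma \ref{lem:proper}, the induced maps between the quotients are proper local diffeomorphisms. They are diffeomorphisms by Hadamard's theorem. The action is free, so $\Exp:\MD\to\ND$ is a diffeomorphism as well.

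Finally let $g\in\ND$, and let $\gamma_A|_{[0,1]}$ be any minimizer to $g$. By Lemma \ref{lem:sym}, $A$ is generic and $\Tmax(A)\ge1$. Equality is excluded by $\Delta(g)\ne0$. So $A$ is the unique preimage of $g$ in $\MD$.
\end{proof}

\subsection{The Cut Time and the Cut Locus}

\begin{proof}[Proof of Corollary \ref{cor:time}]
For generic $A$, Theorem \ref{thm:main} gives $\Tcut\ge\Tmax$, and Lemma \ref{lem:sym} gives the reverse inequality. Covectors in $\overline\MD$ define minimizers because the distance is continuous.

Conversely, let $A$ be non-exceptional with $\gamma_A|_{[0,1]}$ minimizing, and let $0<t<1$. By Subsection \ref{subsec:geo}, $tA$ is the only covector of a minimizer to $\gamma_A(t)$. Approximate this point by points of $\ND$. Their preimages in $\MD$ are bounded by Lemma \ref{lem:proper}, so they converge to $tA$. Letting $t\uparrow1$ gives $A\in\overline\MD$.
\end{proof}

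\begin{proof}[Proof of Corollary \ref{cor:locus}]
Corollary \ref{cor:time} gives $\MAS\subset\Cut$. If $\Tcut(A)=1$, then $A$ is non-exceptional, so $A=\lim A_k$ with $A_k\in\MD$. We have $\Tmax(A_k)\to1$, since otherwise $tA\in\overline\MD$ for some $t>1$. Hence $\Cut\subset\overline\MAS$. By Theorem \ref{thm:max}, $\MAS\subset\WD_0\cup\mathcal C$.

Next let $g\in\WD_0$, and suppose $g\notin\Cut$. The matrix $g$ is not symmetric positive definite, so no exceptional geodesic reaches it. It therefore has a unique minimizing covector $A$. The preimages in $\MD$ of points of $\ND$ near $g$ are then near $A$. Lift $\Exp$ to the double cover of $\SLg$, on which $q_0$ is a smooth function equal to $1$ at the identity. This function is positive on the lifted image of $\MD$. So it is nonnegative near the lifted image of $A$. But $q_0$ vanishes at that point and has nonzero differential there, a contradiction. This proves $\WD_0\subset\Cut$, and the displayed relations follow.

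If $\lambda\le1$, then $c\ge2$, and $\mathcal C$ is empty because $\alpha<\omega$. If $\lambda>1$, every generic $A$ close to a nonzero skew-symmetric matrix has $2\alpha>c\omega$, so $\mathcal C\ne\emptyset$.

Let $g=\Exp A\in\mathcal C$ with $\Tmax(A)=1$. By \eqref{eq:signs}, $q_2$ is the only vanishing factor of $\Delta(g)$. So near $g$ the complement of $\ND$ is the smooth hypersurface $\WD_2$. By Theorem \ref{thm:con}, $\Exp$ is a diffeomorphism near $A$. It takes the local set $\{F_2=0\}$, on which $\Tmax=1$, onto a neighborhood of $g$ in $\WD_2$. Thus $\mathcal C$ is open in $\WD_2$.

This local diffeomorphism takes the side $\{F_2>0\}\subset\MD$ onto one side of $\WD_2$. Near the covector $A^*$ of Lemma \ref{lem:sym}, $\Exp$ takes $\MD$ onto the other side. Every minimizing covector for $g$ is a limit of elements of $\MD$, and $\Exp$ is injective on $\MD$. So $A$ and $A^*$ are the only ones.
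\end{proof}

\begin{thebibliography}{99}

\bibitem{ABB} A. Agrachev, D. Barilari and U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2020.

\bibitem{ALRV} E. Andruchow, G. Larotonda, L. Recht and A. Varela, \emph{The left invariant metric in the general linear group}, arXiv:1109.0520.

\bibitem{AH} A. Ardentov and E. Hakavuori, \emph{Cut time in the sub-Riemannian problem on the Cartan group}, arXiv:2107.06730.

\bibitem{BZ} V. Berestovskii and I. Zubareva, \emph{Geodesics and shortest arcs of special sub-Riemannian metric on the Lie group $SL(2)$}, arXiv:1507.07221.

\bibitem{BR} U. Boscain and F. Rossi, \emph{Invariant Carnot--Caratheodory metrics on $S^3$, $SO(3)$, $SL(2)$ and lens spaces}, SIAM J. Control Optim. 47 (2008); arXiv:0709.3997.

\bibitem{GT} S. R. Garcia and J. E. Tener, \emph{Unitary equivalence of a matrix to its transpose}, J. Operator Theory 68 (2012).

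\bibitem{Jur} V. Jurdjevic, \emph{Optimal Control and Geometry: Integrable Systems}, Cambridge University Press, 2016.

\bibitem{KP} S. G. Krantz and H. R. Parks, \emph{The Implicit Function Theorem: History, Theory, and Applications}, Birkh\"auser, 2002.

\bibitem{LB} M. T. C. Lau and A. Bravo-Doddoli, \emph{Optimal synthesis on the special linear group}, arXiv:2610.16222.

\bibitem{Li} H.-Q. Li, \emph{The Carnot--Carath\'eodory distance on 2-step groups}, arXiv:2112.07822.

\bibitem{MN} R. Martin and P. Neff, \emph{Minimal geodesics on $\mathrm{GL}(n)$ for left-invariant, right-$\mathrm O(n)$-invariant Riemannian metrics}, arXiv:1409.7849.

\bibitem{Mie} A. Mielke, \emph{Finite elastoplasticity, Lie groups and geodesics on $\mathrm{SL}(d)$}, in: Geometry, Mechanics, and Dynamics, Springer, 2002, 61--90.

\bibitem{NEM} P. Neff, B. Eidel and R. J. Martin, \emph{Geometry of logarithmic strain measures in solid mechanics}, Arch. Ration. Mech. Anal. 222 (2016); arXiv:1505.02203.

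\bibitem{PS} A. V. Podobryaev and Yu. L. Sachkov, \emph{Symmetric Riemannian problem on the group of proper isometries of hyperbolic plane}, J. Dyn. Control Syst. 24 (2018); arXiv:1701.00825.

\end{thebibliography}

\end{document}
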